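\documentclass[journal,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FF}{\mathfrak{F}}
\newcommand{\np}{n_\mathrm{p}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\adj}{\operatorname{adj}}

\begin{document}
\title{From Dynamic to Static Affine Dependence in Discrete-Time LPV Systems:
A Finite Test and the Cost in States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when a discrete-time linear parameter-varying system with $r$ states and
dynamic dependence on $\np$ scheduling variables can be rewritten with static
affine dependence, and how many states this takes. The initial state is zero
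throughout. For meromorphic dependence on an open connected scheduling set, the
rewriting is possible if and only if the first $4r$ Markov coefficients are
multi-affine, and $4r$ cannot be lowered. We then consider input-output
functions with a multi-affine impulse response on an arbitrary affinely
spanning scheduling set. Finite order along each scheduling trajectory
guarantees a static affine realization exactly when this set cannot be covered
by two hyperplanes. The minimal dimension is bounded in terms of the largest
order $r$, for every $r$, exactly when the set cannot be covered by finitely
many hyperplanes. It is then less than $2(\np+1)^{2r}$, and the exponent $2r$
is attained on the moment curve. For sets with interior points, the worst case
lies between $(\np+1)^{r}$ and $r(\np+1)^{\lceil 3r/2\rceil}$; the exact
exponent for these sets is left open.
\end{abstract}

\section{Introduction}

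A \emph{linear parameter-varying} (LPV) model is a linear difference or
differential equation whose coefficients are determined by a scheduling signal
$p$. The same system may have models of quite different kinds. In the general
theory of \cite{Toth}, the coefficients are meromorphic functions of several
time shifts of $p$. Such \emph{dynamic dependence} arises, for example, when an
input-output equation is converted to state-space form. Most design methods
require instead a state-space representation whose matrices are affine in the
current value of $p$, called an \emph{LPV-SSA representation}.

Petreczky, T\'oth and Merc\`ere \cite{PTM} proved that an input-output function
has an LPV-SSA realization if and only if it has an impulse response of a
special multi-affine form and an associated Hankel matrix has finite rank. The
rank is the minimal dimension. They also showed that dynamic dependence saves
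no states under a regularity certificate, which in discrete time includes
invertibility of the state matrix. Without that certificate, they remark that
the LPV-SSA realization may be larger.

This leaves a quantitative question. Suppose that we already have a model with
$r$ states and dynamic dependence. \emph{What does the number $r$ tell us about
static affine realizations?} The criterion of \cite{PTM} involves infinitely
many Markov coefficients and an infinite matrix. It does not say how far one
has to look, or how large the result can be.

In this paper we study this question in discrete time, for the response from
the zero initial state. Put $m=\np+1$, where $\np$ is the number of scheduling
variables. First, on an open connected scheduling set, a meromorphic model has
an LPV-SSA realization if and only if its first $4r$ Markov coefficients are
multi-affine. The number $4r$ is optimal for every $r$. The same coefficients
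suffice to construct a minimal realization.

Second, for multi-affine impulse responses, we determine when information about
the linear time-varying (LTV) systems obtained by fixing $p$ is enough. The
answer depends only on the number $\kappa$ of hyperplanes needed to cover the
scheduling set. Finite order of each LTV system guarantees LPV-SSA realizability
exactly when $\kappa\ge3$. For a scalar parameter, three values therefore
suffice and two do not. A dimension bound for every order $r$ exists exactly
when $\kappa=\infty$.

Third, when $\kappa=\infty$ the minimal dimension is less than $2m^{2r}$,
whatever the numbers of inputs and outputs. Over this class of sets, the
exponent $2r$ is optimal. For sets with interior points, such as boxes, we
lower it to $\lceil3r/2\rceil$, at the cost of a factor $r$, and show that it
is at least $r$. We do not close this last gap.

The closest earlier result is \cite[Theorem 6]{PMT12}. On an open scheduling
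set, an input-output function with a multi-affine impulse response has an
affine realization if and only if it satisfies a linear input-output equation
with coefficients polynomial in the shifts of $p$; see also \cite{ARX}. That
result adapts Sontag's theory of bounded polynomial response maps
\cite{Sontag}, and it essentially gives the qualitative realizability statement
above for open sets. Its statement assumes that all Markov coefficients are
multi-affine, contains no dimension bound, and does not cover finite scheduling
sets. The trade-off between dimension and dependence is pointed out again in
\cite{PTM23}, which extends the absence of a gap under regularity to behaviors.
Static realizations of particular input-output model structures are constructed
in \cite{TAW}, and state transformations that preserve static dependence are
studied in \cite{KT}.

Several of our tools are familiar from elsewhere. Lemma~\ref{lem:window} is a
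matrix form of the rationality criterion for twisted series, see
\cite{Aryapoor}. Comparing two recursions to exclude denominators is an idea
known from the Laurent phenomenon \cite{FZ}. The condition $\kappa\ge3$ is the
complement property of real phase retrieval \cite{BCE}, and
Lemma~\ref{lem:two} uses Flanders' argument for matrix spaces of bounded rank
\cite{Flanders}.

Section~\ref{sec:not} fixes notation, and Section~\ref{sec:pre} introduces the
representations and the two notions of size that we compare. The results are
stated in Section~\ref{sec:main}. Their proofs are given in the Appendix.

\section{Notation}\label{sec:not}

The scheduling set is $\PP\subseteq\R^{\np}$, with $\np\ge1$. As in \cite{PTM},
we always assume that its affine hull is $\R^{\np}$. We write $m=\np+1$ and
denote standard basis vectors by $e_i$.

A \emph{word} is a finite sequence of points of $\R^{\np}$, called its letters.
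Juxtaposition denotes concatenation, and $|w|$ is the length of $w$. For a
signal $p$, let $p[a,b]$ be the word $p(a)\cdots p(b)$, and let $p_1(t)$ be the
first coordinate of $p(t)$. The shift is $(qp)(t)=p(t+1)$. It acts on functions
of $p$ by $(qf)(p)=f(qp)$.

A map on words of length $k$, with values in a real vector space, is
\emph{multi-affine} if it is affine in each letter when the others are fixed.
The scalar multi-affine maps form a space of dimension $m^k$. A multi-affine
map is determined linearly by its values on the words over any affine basis,
such as $S_0=\{0,e_1,\ldots,e_{\np}\}$.

The rank of an infinite matrix is the supremum of the ranks of its finite
submatrices. Its kernel consists of finitely supported vectors.

\section{Preliminaries}\label{sec:pre}

An LPV-SSA representation is a system
\begin{equation}\label{eq:ssa}
\begin{aligned}
x(t+1)&=A(p(t))x(t)+B(p(t))u(t),\\
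y(t)&=C(p(t))x(t),
\end{aligned}
\end{equation}
where $A,B,C$ are affine, $u(t)\in\R^{n_\mathrm{u}}$,
$y(t)\in\R^{n_\mathrm{y}}$ and $p(t)\in\PP$. We take $x(0)=0$ and, as in
\cite{PTM}, omit the feedthrough term.

\begin{definition}[Impulse response]
An input-output function $\FF$ has a \emph{multi-affine impulse response} $h$ if
\begin{equation}\label{eq:iir}
\FF(u,p)(t)=\sum_{\delta=0}^{t-1}h(p[\delta,t])\,u(\delta),
\end{equation}
where $h$ is an $n_\mathrm{y}\times n_\mathrm{u}$ matrix function on words that
is multi-affine for each length $\ge2$.
\end{definition}

This is the impulse response representation of \cite{PTM} with zero free
response. The coefficients of $h$ are the \emph{sub-Markov parameters}. The
exponential growth condition imposed on them in \cite{PTM} is not needed below,
and all input-output functions of the form \eqref{eq:iir} that we construct
satisfy it.

Let $X$ be the real span of the functions $\beta\mapsto h(\alpha\beta)u$, where
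$\alpha,\beta$ are nonempty words and $u\in\R^{n_\mathrm{u}}$. Put
\[
n_\FF=\dim X .
\]
By multi-affinity, $n_\FF$ is the rank of $[h(\alpha\beta)]_{\beta,\alpha}$,
with $\alpha,\beta$ over $S_0$. It is also the rank of the Hankel matrix
$\mathcal H_\FF$ of \cite{PTM}, which lists the coefficients of
$h(\alpha\beta)$ instead of its values. If $n_\FF<\infty$, then
\[
A(\mathbf a)x=x(\mathbf a\,\cdot),\quad
B(\mathbf a)u=h(\mathbf a\,\cdot)u,\quad
C(\mathbf a)x=x(\mathbf a)
\]
defines an LPV-SSA realization on $X$. By \cite[Theorem 7]{PTM}, a realization
exists only in this case, and the minimal dimension is $n_\FF$.

\begin{definition}[Order along a trajectory]
For $p\in\PP^{\mathbb N}$, let
\[
\ord_\FF(p)=\sup_{\tau\ge1}\
\rank\,[h(p[\delta,t])]_{t\ge\tau,\ 0\le\delta<\tau}.
\]
The \emph{order} of $\FF$ is $r_\FF=\sup_p\ord_\FF(p)$.
\end{definition}

The number $\ord_\FF(p)$ is the least dimension of an LTV realization of
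$u\mapsto\FF(u,p)$, see \cite{DvdV}. We use only the easy half of this fact: the
matrix above factors through the state at time $\tau$. Thus a linear
state-space representation of $\FF$ with $r$ states gives $r_\FF\le r$,
\emph{however its matrices depend on $p$}. In particular, $r_\FF\le n_\FF$.
Since every minor involves finitely many letters, $r_\FF$ is also the supremum,
over $p\in\PP^{\mathbb Z}$, of the rank of
\begin{equation}\label{eq:H}
H(p)=[h(p[-j,i])]_{i\ge0,\ j\ge1}.
\end{equation}

For the next definition, let $\PP$ be open and connected. Let $\mathcal K$ be
the field of quotients of real analytic functions of finitely many of the
variables $p(t)\in\PP$, $t\in\mathbb Z$. Both past and future values are
allowed, and $q$ is an automorphism of $\mathcal K$.

\begin{definition}[Meromorphic representation]
A \emph{meromorphic representation} of dimension $r$ is a system
\[
\begin{aligned}
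x(t+1)&=(q^tA)x(t)+(q^tB)u(t),\\
y(t)&=(q^tC)x(t),
\end{aligned}
\]
with $x(t)\in\R^r$ and matrices $A,B,C$ over $\mathcal K$. Its \emph{Markov
coefficients} are $h_1=(qC)B$ and
\[
h_k=(q^kC)(q^{k-1}A)\cdots(qA)B,\qquad k\ge2 .
\]
Two representations are \emph{equivalent} if they have the same Markov
coefficients.
\end{definition}

Equivalence means equality of the responses from the zero initial state, away
from poles. We call $h_k$ \emph{multi-affine} if it depends only on
$p(0),\ldots,p(k)$ and is a multi-affine function of these letters.

\section{Main results}\label{sec:main}

We begin with the existence of an LPV-SSA realization of a given model. We then
turn to the role of the scheduling set, and finally to the number of states.

\subsection{A finite test for static affine dependence}

\begin{theorem}[Finite test]\label{th:test}
Let $\PP$ be open and connected. A meromorphic representation of dimension $r$
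is equivalent to an LPV-SSA representation if and only if $h_1,\ldots,h_{4r}$
are multi-affine.

For every $r\ge1$ there is a single-input single-output (SISO) representation
of dimension $r$, with polynomial dynamic dependence, for which
$h_1,\ldots,h_{4r-1}$ are multi-affine and $h_{4r}$ is not.
\end{theorem}

The length of the test does not depend on the number of inputs, outputs or
scheduling variables, or on how many shifts of $p$ occur in the model. If the
entries are rational functions over $\mathbb Q$, the theorem is a decision
procedure. The examples proving optimality use both past and future values
of $p$.

\begin{example}\label{ex:two}
For $d\in\{2,3\}$, the equation
\[
y(t)=\bigl(1+p(t-d)^\top p(t)\bigr)y(t-2)+u(t-2)
\]
has a representation with two states. For $d=2$,
\[
h_6=\bigl(1+p(2)^\top p(4)\bigr)\bigl(1+p(4)^\top p(6)\bigr),
\]
so no LPV-SSA realization exists. For $d=3$, the coefficients
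$h_1,\ldots,h_8$ are multi-affine, so one does. Here
\[
h_6=\bigl(1+p(1)^\top p(4)\bigr)\bigl(1+p(3)^\top p(6)\bigr).
\]
Splitting this word after time $3$ gives an identity submatrix of
$\mathcal H_\FF$ of size $m^2$. Every LPV-SSA realization therefore has at
least $(\np+1)^2$ states.
\end{example}

\subsection{The role of the scheduling set}

From now on, $\FF$ has a multi-affine impulse response and $\PP$ need not be
open. The number $n_\FF$ depends only on $h$, but $r_\FF$ also depends on which
trajectories are allowed.

\begin{definition}[Covering number and worst case]
Let $\kappa(\PP)\in\{2,3,\ldots,\infty\}$ be the least number of affine
hyperplanes that cover $\PP$, with $\kappa(\PP)=\infty$ if no finite number
does. For $r\ge1$, let $N(r,\PP)$ be the supremum of $n_\FF$ over all $\FF$
with $r_\FF\le r$ and any numbers of inputs and outputs.
\end{definition}

\begin{theorem}[Three kinds of scheduling sets]\label{th:sets}
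\leavevmode
\begin{enumerate}
\item If $\kappa(\PP)=2$, there is a SISO function $\FF$ with $r_\FF=1$ that has
no LPV-SSA realization.
\item If $\kappa(\PP)\ge3$, then $\FF$ has an LPV-SSA realization if and only if
$\ord_\FF(p)<\infty$ for each $p\in\PP^{\mathbb N}$.
\item $N(r,\PP)$ is finite for every $r$ if and only if $\kappa(\PP)=\infty$.
If $\kappa=\kappa(\PP)<\infty$, there are SISO functions with finite impulse
response, $r_\FF\le2\kappa-2$, and arbitrarily large $n_\FF$.
\end{enumerate}
\end{theorem}

The vertices of a box or a simplex have $\kappa=2$. Finite order along all
vertex-valued trajectories thus does not imply realizability, even though
those trajectories determine $h$. This applies to the switched systems to
which \cite{PTM} reduces LPV realization theory. By contrast, any $2\np+1$
points in general position have $\kappa=3$, and no smaller set has
$\kappa\ge3$.

\subsection{The cost in states}

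\begin{theorem}[Dimension bound]\label{th:dim}
If $\kappa(\PP)=\infty$, then for every $r\ge1$,
\begin{equation}\label{eq:dim}
m^r\le N(r,\PP)\le m^r(m+m^2+\cdots+m^r)<2m^{2r}.
\end{equation}
The moment curve
$\PP=\{(\zeta,\zeta^2,\ldots,\zeta^{\np}):0\le\zeta\le1\}$ has
$\kappa(\PP)=\infty$ and
\begin{equation}\label{eq:curve}
N(r,\PP)\ge\lceil m/2\rceil^{2r}.
\end{equation}
Both lower bounds are witnessed by SISO representations with $r$ states and
polynomial dynamic dependence.
\end{theorem}

For fixed $r$, the worst case over all sets with $\kappa=\infty$ is therefore a
polynomial growth in $\np$ of degree exactly $2r$. On a set with interior
points, $p(t)$ can move along lines, and this forces a smaller degree as soon
as $r\ge2$.

\begin{theorem}[Sets with interior points]\label{th:box}
If $\PP$ has nonempty interior, then
\[
m^r\le N(r,\PP)\le r\,m^{\lceil3r/2\rceil}.
\]
The upper bound also applies to the minimal LPV-SSA realization of any
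representation that passes the test of Theorem~\ref{th:test}.
\end{theorem}

Although the realization may be large, it is determined by a short part of the
impulse response. Let $\mathcal H_\FF(n,n')$ be the part of $\mathcal H_\FF$
with $|\beta|\le n+1$ and $|\alpha|\le n'+1$. By \cite[Theorem 8]{PTM}, the
Ho--Kalman algorithm applied to $\mathcal H_\FF(n,n+1)$ returns a minimal
realization whenever $\rank\mathcal H_\FF(n,n)=n_\FF$. The sufficient condition
given there is $n\ge n_\FF-1$.

\begin{corollary}[Depth of the Ho--Kalman algorithm]\label{cor:hk}
If $\kappa(\PP)=\infty$ and $r_\FF\le r$, where $r\ge1$, then
$\rank\mathcal H_\FF(2r-1,2r-1)=n_\FF$. Hence the algorithm returns a minimal
realization for $n=2r-1$.
\end{corollary}

For this $n$, the algorithm reads words of length at most $4r+1$. These carry
exactly the coefficients $h_1,\ldots,h_{4r}$ tested in Theorem~\ref{th:test}.

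\section{Conclusions}

For discrete-time systems started at zero, $4r$ Markov coefficients decide
whether a meromorphic model with $r$ states on an open connected scheduling
set has a static affine realization. For multi-affine impulse responses on
general sets, the hyperplane covering number decides whether finite LTV order
implies realizability and whether it bounds the dimension. The optimal
exponent in that bound is $2r$. For sets with interior points, we have only
located the exponent between $r$ and $\lceil3r/2\rceil$. We expect the lower
value to be correct, but have no proof.

\appendix

\subsection{Two auxiliary results}

\begin{lemma}\label{lem:window}
Let $\mathcal K$ be a field with an automorphism $q$. Let
$H=[H_{i,j}]_{i\ge0,j\ge1}$ be a block matrix over $\mathcal K$ of finite rank
$r\ge1$, with $qH_{i,j+1}=H_{i+1,j}$. Then $H$ has a nonsingular $r\times r$
submatrix $M$ whose $k$th row lies in one of the block rows $0,\ldots,k-1$, and
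whose columns lie in the block columns $1,\ldots,r$. If $L$ and $R$ consist of
the full columns and full rows of $H$ through $M$, then
\begin{equation}\label{eq:skel}
H=LM^{-1}R .
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $H_{i,j}=\sum_{l<i}a_lH_{l,j}$ for all $j$. Applying $q$ to the
equations with $j\ge2$ expresses block row $i+1$ in terms of earlier block
rows. Thus each block row increases the rank until one fails to do so, after
which none does. The first $r$ independent rows are therefore placed as
claimed. The same argument with $q^{-1}$ applies to columns. A row basis and a
column basis intersect in a nonsingular matrix, and \eqref{eq:skel} follows.
\end{proof}

Our examples for Theorems \ref{th:test} and \ref{th:dim} come from one family.
Let $J$ be the adjacency matrix of the path on the vertices $1,\ldots,k$, with
$J=0$ if $k=1$. For integers $d\ge1$, $\ell\ge0$ and scalars $g_t$, consider
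\begin{equation}\label{eq:chain}
\begin{aligned}
x(t+d)&=(J+g_te_ke_k^\top)x(t)+e_1u(t),\\
y(t+\ell)&=e_1^\top x(t).
\end{aligned}
\end{equation}
Storing the delayed values gives a representation with $dk+\ell$ states.

\begin{lemma}\label{lem:chain}
The coefficient of $u(\delta)$ in $y(t)$ for \eqref{eq:chain} is
$\sum_{S\subseteq I}c_S\prod_{s\in S}g_s$, where
\[
I=\{s\in\delta+d\mathbb Z:\ \delta+dk\le s\le t-\ell-dk\}.
\]
The $c_S$ are nonnegative integers, unchanged by a common shift of
$\delta,t,S$. If $t-\ell-\delta$ is a multiple of $d$ and is at least $2dk$,
then $c_I=1$.
\end{lemma}

\begin{proof}
The coefficient is a sum over walks from vertex $1$ at time $\delta+d$ to vertex
$1$ at time $t-\ell$. Each step takes time $d$. A loop at vertex $k$, started
at time $s$, has weight $g_s$, and other steps have weight $1$. Vertex $k$
cannot be reached before time $\delta+dk$. After a loop at time $s$, vertex $1$
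cannot be reached before time $s+dk$. Under the last assumption, exactly one
walk loops at every time in $I$.
\end{proof}

In the applications, $g_s$ is a function of $p$. For $s\in I$ it involves only
letters of $p[\delta,t]$, so values of $p$ at negative times have no effect on
the response.

\subsection{Proof of the finite test}

\begin{proof}[Proof of Theorem \ref{th:test}]
The Markov coefficients of \eqref{eq:ssa} are multi-affine, which gives
necessity.

For sufficiency, put $H_{i,j}=q^{-j}h_{i+j}$. This block is the product of
\[
(q^iC)(q^{i-1}A)\cdots A\quad\text{and}\quad
(q^{-1}A)\cdots(q^{-j+1}A)(q^{-j}B),
\]
where empty products of shifts of $A$ are identities. So $H$ has rank at most
$r$ over $\mathcal K$. The case $H=0$ is trivial. Otherwise, decreasing $r$
only weakens the hypothesis on the $h_k$, so we may take $r=\rank H$.

By \eqref{eq:skel}, block row $r$ is a combination of block rows
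$0,\ldots,r-1$. The coefficients are rational expressions in the blocks
$H_{i,j}$ with $i,j\le r$. These blocks have $i+j\le2r$, so by hypothesis the
coefficients are rational functions of $p[-r,r]$. Shifting gives
\begin{equation}\label{eq:left}
h_k=\sum_{l=1}^{r}a_l(p[k-2r,k])\,h_{k-l},\qquad k>r,
\end{equation}
with rational matrices $a_l$. Similarly, block column $r+1$ is a combination of
block columns $1,\ldots,r$. Its coefficients come from the blocks with $i<r$
and $j\le r+1$, so they are rational functions of $p[-r-1,r-1]$. Applying
$q^{r+1}$ gives
\begin{equation}\label{eq:right}
h_k=\sum_{l=1}^{r}(q^lh_{k-l})\,b_l(p[0,2r]),\qquad k>r.
\end{equation}

Let $k>4r$, and suppose that $h_1,\ldots,h_{k-1}$ are multi-affine. By
\eqref{eq:left}, $h_k$ is a rational function of $p[0,k]$ and is affine in
$p(t)$ for $t<k-2r$. By \eqref{eq:right}, it is affine in $p(t)$ for $t>2r$.
Since $k-2r>2r$, these ranges cover $0\le t\le k$. All second derivatives of
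$h_k$ within any one letter therefore vanish, so $h_k$ is multi-affine.

By induction, the $h_k$ form a multi-affine impulse response of some $\FF$.
The minors of $H$ of size $r+1$ vanish identically, so $r_\FF\le r$. An open set
has $\kappa=\infty$, and the upper bound in Theorem~\ref{th:dim}, proved
independently below, gives $n_\FF<\infty$.

For optimality, take \eqref{eq:chain} with $k=r$, $d=1$, $\ell=0$ and
\[
g_s=p_1(s-r)\,p_1(s+r).
\]
If $t-\delta<4r$, any two elements of $I=\{\delta+r,\ldots,t-r\}$ differ by less
than $2r$. The factors $g_s$, $s\in I$, then use distinct letters of
$p[\delta,t]$, so $h_{t-\delta}$ is multi-affine. If $t-\delta=4r$, the product
over $I$ contains $g_{\delta+r}g_{\delta+3r}$ and is divisible by
$p_1(\delta+2r)^2$. It cannot cancel, since $c_I=1$ and all $c_S\ge0$.
\end{proof}

\subsection{Proofs of the results on scheduling sets}

\begin{lemma}\label{lem:product}
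Let $\kappa(\PP)\ge3$. If $f$ and $g$ are nonzero multi-affine maps on words of
length $k$, with values in arbitrary real vector spaces, then some
$w\in\PP^k$ satisfies both $f(w)\ne0$ and $g(w)\ne0$.
\end{lemma}

\begin{proof}
The letters $\mathbf a$ with $f(\mathbf a\,\cdot)\equiv0$ lie in a hyperplane,
and the same holds for $g$. Choose the first letter in $\PP$ outside these two
hyperplanes, and continue by induction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sets}]
\textbf{Part 1.} Choose nonconstant affine functions $\varphi_1,\varphi_2$ with
$\varphi_1\varphi_2=0$ on $\PP$. Put
\[
h(\mathbf a_0\cdots\mathbf a_k)=\tfrac1k\,
\varphi_1(\mathbf a_0)\varphi_2(\mathbf a_1)\cdots\varphi_2(\mathbf a_k).
\]
Let $p\in\PP^{\mathbb Z}$. If column $j$ of $H(p)$ is nonzero, then
$\varphi_1(p(-j))\ne0$. Hence $\varphi_2(p(-j))=0$, and every later column
vanishes. As $h\ne0$, we get $r_\FF=1$. Now choose
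$\mathbf a,\mathbf b\in\R^{\np}$ with
$\varphi_1(\mathbf a)=\varphi_2(\mathbf b)=1$. The words
$\alpha=\mathbf a\mathbf b^{j-1}$ and $\beta=\mathbf b^{i+1}$ give
$h(\alpha\beta)=1/(i+j)$. This is the Hilbert matrix, so $n_\FF=\infty$.

\textbf{Part 2.} Necessity follows from $r_\FF\le n_\FF$. Suppose that
$n_\FF=\infty$. We construct one trajectory of infinite order.

For a word $w$, let $G(w)=[h(\alpha w\beta)]_{\beta,\alpha}$, with
$\alpha,\beta$ nonempty words over $S_0$. Call $w$ \emph{heavy} if $G(w)$ has
infinite rank. The empty word is heavy. Let $\overline G(w)$ be the class of
$G(w)$ modulo the vector space of matrices of finite rank.

If $w$ is heavy, then for any prescribed positive lengths of $\alpha,\beta$,
\begin{equation}\label{eq:heavy}
(\alpha,\beta)\mapsto\overline G(\alpha w\beta)
\quad\text{is nonzero and multi-affine.}
\end{equation}
Indeed, after deleting finitely many rows and columns, $G(w)$ splits into the
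finitely many blocks $G(\alpha w\beta)$ with $\alpha,\beta$ of those lengths
over $S_0$. At least one block has infinite rank.

We claim that for each $k$ there is a heavy word $w=p[-a,b-1]$ over $\PP$ such
that
\[
[h(p[-j,i])]_{0\le i<b,\ 1\le j\le a}
\]
has a nonsingular $k\times k$ submatrix $M$. For $k=0$, take the empty word.
Given $w$ and $M$, extend $w$ to $\alpha w\beta$, with $\alpha,\beta$ nonempty,
keeping the time indices of $w$. Border $M$ by the last block row and the last
block column for the extended word. This gives
\[
\begin{bmatrix}M&R(\alpha)\\L(\beta)&h(\alpha w\beta)\end{bmatrix}.
\]
By causality, $R$ does not depend on $\beta$ and $L$ does not depend on
$\alpha$. The Schur complement
\[
f(\alpha,\beta)=h(\alpha w\beta)-L(\beta)M^{-1}R(\alpha)
\]
is therefore multi-affine for each pair of lengths. If it vanished for all
lengths, $G(w)$ would have rank at most $k$. Fix lengths for which $f$ is not
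identically zero. By \eqref{eq:heavy} and Lemma~\ref{lem:product}, there are
$\alpha,\beta$ over $\PP$ with $f(\alpha,\beta)\ne0$ and $\alpha w\beta$ heavy.
The bordered matrix has rank at least $k+1$, which proves the claim.

Concatenating the words obtained for $k=1,2,\ldots$ gives
$p\in\PP^{\mathbb N}$ with $\ord_\FF(p)=\infty$.

\textbf{Part 3.} The case $\kappa=\infty$ is Theorem~\ref{th:dim}. Otherwise,
choose nonconstant affine functions with $\varphi_1\cdots\varphi_\kappa=0$ on
$\PP$. For every large $\ell$ there are
$c_0,\ldots,c_{2\ell}\in\{1,\ldots,\kappa\}$ with the following property. For
all $0=d_1<\cdots<d_\kappa\le\ell$, some $\tau\in\{0,\ldots,\ell\}$ satisfies
\begin{equation}\label{eq:rainbow}
\{c_{\tau+d_1},\ldots,c_{\tau+d_\kappa}\}=\{1,\ldots,\kappa\}.
\end{equation}
To see this, choose the $c_i$ independently and uniformly. For fixed $d_a$,
each of the sets $\tau+\{d_1,\ldots,d_\kappa\}$ meets at most $\kappa^2$ of
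these sets, itself included. So at least $\ell/\kappa^2$ of them are pairwise
disjoint. The probability that the property fails is at most
$\ell^{\kappa-1}(1-\kappa^{-\kappa})^{\ell/\kappa^2}$, which tends to zero.

Put
\[
h(\mathbf a_0\cdots\mathbf a_{2\ell})=\prod_{i=0}^{2\ell}\varphi_{c_i}(\mathbf a_i),
\]
and let $h$ vanish on words of other lengths. For each $j=1,\ldots,2\ell$, the
functions $h(\alpha\,\cdot)$ with $|\alpha|=j$ span a line and are supported on
words of length $2\ell+1-j$. Hence $n_\FF=2\ell$.

For $p\in\PP^{\mathbb Z}$, only the first $2\ell$ columns of $H(p)$ can be
nonzero. If $2\kappa-1$ of them were nonzero, then $\kappa$ of these would have
indices $j_1<\cdots<j_\kappa\le j_1+\ell$. Apply \eqref{eq:rainbow} with
$d_a=j_a-j_1$. The only nonzero entry in column $j_a$ has the factor
$\varphi_{c_{\tau+d_a}}(p(\tau-j_1))$. Thus none of the $\varphi_c$ vanishes at
$p(\tau-j_1)\in\PP$, a contradiction. So $r_\FF\le2\kappa-2$.
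\end{proof}

\subsection{Proofs of the general dimension bounds}\label{app:dim}

\begin{proof}[Proof of Theorem \ref{th:dim}]
\textbf{Upper bound.} Let $r_\FF\le r$. The Zariski closure of $\PP$ in
$\R^{\np}$ has finitely many irreducible components. Since $\kappa(\PP)=\infty$,
one of them, $Z$, lies in no hyperplane and hence contains an affine basis.
Finite products of copies of $Z$ are irreducible. The polynomial functions of
finitely many $p(t)\in Z$ therefore form an integral domain, and $q$ acts on
its field of fractions.

The minors of size $r+1$ of \eqref{eq:H} vanish for letters in $\PP$. Passing to
the closure one letter at a time, they vanish for letters in $Z$. So $H$ has
rank at most $r$ over this field. If the rank is zero, then $h=0$. Otherwise,
since the bounds increase with $r$, we may assume that it equals $r$. Take
$M,L,R$ from Lemma~\ref{lem:window}. The matrix $M$ involves only $p[-r,r-1]$,
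and $L$ involves only $p(t)$ with $t\ge-r$.

For a word $w$ of length $r$, let $X_w\subseteq X$ be spanned by the functions
$h(\alpha\,\cdot)u$ for which $\alpha$ is a nonempty suffix of $w$ or has the
form $\alpha'w$. By multi-affinity, $\alpha'$ may be restricted to words over
$Z$, or over $S_0$. For $x\in X$, put
\[
y_x(p)=\bigl(x(p[0,i])\bigr)_{i\ge0},
\]
and let $y_x^\circ(p)\in\R^r$ consist of its entries in the rows of $M$. If
$p\in Z^{\mathbb Z}$, $p[-r,-1]=w$ and $x\in X_w$, then
\begin{equation}\label{eq:key}
\det M(p)\;y_x(p)=L(p)\,\adj M(p)\;y_x^\circ(p).
\end{equation}
For a spanning element of $X_w$, this follows from \eqref{eq:skel} by choosing
the letters before time $-r$ suitably. Since $L$ and $M$ do not involve those
letters, it extends to $X_w$ by linearity.

Call $w\in Z^r$ \emph{regular} if $\det M$, with $p[-r,-1]=w$, does not vanish
identically for $p[0,r-1]\in Z^r$. For such $w$, irreducibility and
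\eqref{eq:key} show that
\begin{equation}\label{eq:inj}
x\in X_w,\quad y_x^\circ\equiv0\quad\Longrightarrow\quad x=0 .
\end{equation}
The $k$th entry of $y_x^\circ$ is a multi-affine function of the first $k$
letters of $p[0,r-1]$. Hence $\dim X_w\le m+\cdots+m^r$.

Regular words are Zariski dense in $Z^r$, so no nonzero multi-affine function
vanishes on all of them. Choose $m^r$ regular words $w_l$ whose evaluation
functionals form a basis of the dual of the space of multi-affine functions.
Every multi-affine map $f$ then satisfies $f(w)=\sum_lc_l(w)f(w_l)$, with
$c_l(w)$ independent of $f$. Every spanning element of $X$ lies in some $X_w$
and depends multi-affinely on $w$. Therefore
\begin{equation}\label{eq:sum}
X=\sum_{l=1}^{m^r}X_{w_l},
\end{equation}
which gives the upper bound in \eqref{eq:dim}.

\textbf{The lower bound $m^r$.} Split $p[\delta,t]$ into two nonempty words.
The coefficients of $h(p[\delta,t])$, arranged by the monomials in the two
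parts, form a submatrix of $\mathcal H_\FF$. For $r=1$, the system
$y(t)=(1+p(t-1)^\top p(t))u(t-1)$ thus has $n_\FF\ge m$.

For $r\ge2$, write $r=2k+\ell$ with $\ell\in\{0,1\}$. Take \eqref{eq:chain}
with $d=2$ and
\[
g_s=\lambda\bigl(1+p(s-2k)^\top p(s-2k+2r-1)\bigr).
\]
For $s\in I$, both time indices lie between $\delta$ and $t$. The first has the
parity of $\delta$, and the second has the opposite parity. No letter is used
twice, so the impulse response is multi-affine and $r_\FF\le r$.

Take $\delta=0$ and $t=2k+2(r-1)+r$. Then $|I|=r$, and the term of highest
degree in $\lambda$ is
\[
\lambda^r\prod_{l=0}^{r-1}\bigl(1+p(2l)^\top p(2l+2r-1)\bigr).
\]
Split the word after time $2r-2$. The coefficient matrix of this product
contains an identity matrix of size $m^r$. The corresponding minor of
$\mathcal H_\FF$ is a nonzero polynomial in $\lambda$. So $n_\FF\ge m^r$ for all
but finitely many $\lambda$.

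\textbf{The moment curve.} A hyperplane meets the curve in at most $\np$
points, so $\kappa=\infty$. Write $\zeta(t)=p_1(t)$ and
$D=\lfloor\np/2\rfloor$. Take \eqref{eq:chain} with $k=r$, $d=1$, $\ell=0$ and
\[
g_s=\lambda\sum_{a=0}^{D}\zeta(s-r)^a\zeta(s+r)^a .
\]
Each $\zeta(\tau)$ occurs in at most two of the $g_s$. It therefore has degree
at most $2D\le\np$ in the impulse response. On the curve, these powers are
coordinates of $p(\tau)$, so the impulse response is multi-affine and
$r_\FF\le r$.

Take $\delta=0$ and $t=4r-1$. The term of highest degree in $\lambda$ is
\[
\lambda^{2r}\prod_{l=0}^{2r-1}\sum_{a=0}^{D}\zeta(l)^a\zeta(l+2r)^a .
\]
Splitting after time $2r-1$ gives an identity matrix of size
$(D+1)^{2r}=\lceil m/2\rceil^{2r}$. The same choice of $\lambda$ as before
proves \eqref{eq:curve}.
\end{proof}

We will use the \emph{dual} impulse response $h^*(w)=h(\tilde w)^\top$, where
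$\tilde w$ is $w$ reversed. Passing to $h^*$ transposes both Hankel matrices,
up to reindexing and reversal of $p$. It preserves $n_\FF$ and $r_\FF$.

\begin{proof}[Proof of Corollary \ref{cor:hk}]
We keep the notation of the preceding upper bound, decreasing $r$ to the rank
over the function field if necessary. Suppose that $x\in X$ vanishes on all
words of length at most $2r$. Then $x(w_l\,\cdot)\in X_{w_l}$ vanishes on words
of length at most $r$, so it is zero by \eqref{eq:inj}. By multi-affinity,
$x(w\,\cdot)=0$ for every $w$ of length $r$. Hence $x=0$.

Thus the rows of $\mathcal H_\FF$ with $|\beta|\le2r$ span its row space. By
duality, the columns with $|\alpha|\le2r$ span its column space. Their
intersection has rank $n_\FF$.
\end{proof}

\subsection{Proof of the bound for sets with interior points}

Here $Z=\R^{\np}$, and we may take $r=r_\FF\ge1$. We keep the notation of
Appendix~\ref{app:dim}. The plan is to show that $\dim X_w$ has exponent at most
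$\lceil r/2\rceil$ in $m$, either for $h$ or for its dual.

Let $F$ be the countable field generated by the sub-Markov parameters. Call a
finite or countable family of points \emph{generic} if all their coordinates
are algebraically independent over $F$. Such a family can be enlarged by
countably many further points. A matrix of polynomials over $F$ attains its
maximal rank at every generic family. In particular, generic words are
regular.

Let $(p,\mathbf b)$ be a generic pair consisting of a two-sided sequence and one
further point. Put $w=p[-r,-1]$, and let $p'$ be obtained from $p$ by replacing
$p(0)$ with $\mathbf b$. Define
\[
\begin{aligned}
Y(p)&=\{y_x(p):x\in X_w\},\\
U(p,\mathbf b)&=\{y_x(p'):x\in X_w,\ y_x(p)=0\}.
\end{aligned}
\]
By \eqref{eq:key}, $\dim Y(p)\le r$. For a finite-dimensional space $V$ of
sequences $(y_i)_{i\ge0}$, put
\[
\nu_i(V)=\dim\{y_i:y\in V,\ y_0=\cdots=y_{i-1}=0\}.
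\]
Then $\dim V=\sum_i\nu_i(V)$. Span $X_w$ using words $\alpha'$ over $S_0$ and
standard basis vectors $u$. The numbers $\nu_i(Y(p))$ and
$\nu_i(U(p,\mathbf b))$ are then differences of ranks of polynomial matrices
over $F$. They do not depend on the generic pair. Write
\[
\nu_i=\nu_i(Y(p)),\qquad E=\{i:\nu_i(U(p,\mathbf b))>0\},
\]
and let $E^*$ be the corresponding set for $h^*$.

\begin{lemma}\label{lem:one}
For a generic word $w$ of length $r$, we have $\dim X_w\le r\,m^{|E|}$.
\end{lemma}

\begin{proof}
Choose $p$ with $p[-r,-1]=w$ and points $\mathbf b_{t,a}$, for $0\le t<r$ and
$1\le a\le\np$, so that the whole family is generic. Put
$\mathbf b_{t,0}=p(t)$. For $\mu\in\{0,\ldots,\np\}^r$, let $p^\mu$ be obtained
from $p$ by putting $\mathbf b_{t,\mu_t}$ at each time $0\le t<r$.

For each $t$, the points $\mathbf b_{t,a}$ form an affine basis. If $x\in X_w$
and $y_x(p^\mu)=0$ for all $\mu$, then $x$ vanishes on words of length at most
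$r$, so $x=0$ by \eqref{eq:inj}. Order the $\mu$ lexicographically and put
\[
V_\mu=\{y_x(p^\mu):x\in X_w,\ y_x(p^{\mu'})=0\text{ for }\mu'<\mu\}.
\]
Then $\dim X_w=\sum_\mu\dim V_\mu$. Also $V_\mu\subseteq Y(p^\mu)$, so
$\nu_i(V_\mu)\le\nu_i$.

Suppose that $y=y_x(p^\mu)\in V_\mu$, with $x$ as in the definition of $V_\mu$,
has its first nonzero block at index $i$. Let $\mu_t\ne0$, and obtain
$\mu'<\mu$ by replacing $\mu_t$ with $0$. Then $y_x(p^{\mu'})=0$. The blocks
before index $t$ are the same for $\mu$ and $\mu'$, so $i\ge t$. Moreover,
\[
x'=x(p^\mu[0,t-1]\,\cdot)\in X_{w'},\qquad w'=p^\mu[t-r,t-1].
\]
The element $x'$ shows that
\[
(y_t,y_{t+1},\ldots)\in U(q^tp^{\mu'},\mathbf b_{t,\mu_t}).
\]
This pair is generic, so $i-t\in E$.

Thus $\nu_i(V_\mu)>0$ forces $\mu_t=0$ whenever $t\notin i-E$. For each $i$, at
most $m^{|E|}$ indices $\mu$ qualify. Hence
\[
\dim X_w=\sum_{i,\mu}\nu_i(V_\mu)\le m^{|E|}\sum_i\nu_i\le r\,m^{|E|}.
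\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:two}
$|E|+|E^*|\le r+1$.
\end{lemma}

\begin{proof}
Fix a generic pair $(p,\mathbf b)$, and put $w=p[-r,-1]$ and $v=p[1,r]$. Let
$\alpha$ range over the nonempty suffixes of $w$ and the words $\alpha'w$. Let
$\beta$ range over the nonempty prefixes of $v$ and the words $v\beta'$. In
both cases, $\alpha'$ and $\beta'$ are words over $S_0$. Define
\[
P(\mathbf a)=[h(\alpha\,\mathbf a\,\beta)]_{\beta,\alpha}.
\]
Let $P_+(\mathbf a)$ have in addition the block row with $\beta$ empty.

For $\mathbf a=p(0)$ or $\mathbf a=\mathbf b$, the corresponding matrix $M$ is
nonsingular, and \eqref{eq:key} holds for all choices of the letters after time
$r$. Every row of $P_+(\mathbf a)$ is therefore a combination of the $r$ rows
through $M$. In particular, $\rank P_+(\mathbf a)=r$. The matrices $Q=P(p(0))$
and $Q'=P(\mathbf b)$ have the same rank $r'\le r$, and no $P(\mathbf a)$ has
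larger rank. Since $P$ is affine,
\begin{equation}\label{eq:pencil}
\rank(Q+\lambda Q')\le r'\qquad\text{for all small }\lambda .
\end{equation}

Put $d=\dim(Q'\ker Q)$ and $d^*=\dim(Q'^\top\ker Q^\top)$. We show that
$d+d^*\le r'$. The ranks of $Q$, $[\,Q\ \ Q'\,]$ and
$[\,Q^\top\ \ Q'^\top\,]$ determine $d,d^*$ and are finite. We may therefore
keep finitely many rows and columns that preserve these ranks. In suitable
bases,
\[
Q=\begin{bmatrix}I_{r'}&0\\0&0\end{bmatrix},\qquad
Q'=\begin{bmatrix}Q_1&Q_2\\Q_3&Q_4\end{bmatrix}.
\]
By \eqref{eq:pencil},
$\lambda Q_4=\lambda^2Q_3(I+\lambda Q_1)^{-1}Q_2$ for small $\lambda$. Hence
$Q_4=0$ and $Q_3Q_2=0$. It follows that $d=\rank Q_2$, $d^*=\rank Q_3$ and
$d+d^*\le r'$.

Now let $y=y_x(p')\in U(p,\mathbf b)$ with $y_x(p)=0$. Let $c$ be a vector of
coefficients of $x$ in the spanning set of $X_w$ that indexes the columns of
$P$. Since $y_x^\circ(p)=0$, we have $P_+(p(0))c=0$, and so $c\in\ker Q$. By
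multi-affinity in $\beta'$, the tail $(y_i)_{i\ge1}$ is a linear function of
$Q'c$. These tails thus form a space of dimension at most $d$, which gives
$|E\setminus\{0\}|\le d$. If $r'=r$, then $P_+(\mathbf b)$ and $Q'$ have the
same row space. In that case $y_0$ is also a linear function of $Q'c$, and
$|E|\le d$.

For $h^*$ and the reversed sequence $t\mapsto p(-t)$, the same construction
gives $Q^\top$ and $Q'^\top$. So the same bounds hold for $E^*$ with $d^*$. If
$r'=r$, we obtain $|E|+|E^*|\le r$. Otherwise,
$|E|+|E^*|\le r'+2\le r+1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:box}]
The lower bound is part of Theorem~\ref{th:dim}. By Lemma~\ref{lem:two}, after
passing to the dual if necessary, we may assume $|E|\le\lceil r/2\rceil$.
Generic words are Zariski dense, so each $w_l$ in \eqref{eq:sum} can be chosen
generic. Lemma~\ref{lem:one} then gives
\[
n_\FF\le m^r\cdot r\,m^{\lceil r/2\rceil}=r\,m^{\lceil3r/2\rceil}.
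\]
The last assertion follows because the proof of Theorem~\ref{th:test} shows
that a representation passing the test has $r_\FF\le r$.
\end{proof}

\end{document}
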